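# Exact Phase Retrieval of Random Finite-Alphabet Signals from a Noisy Autocorrelation in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oversampled Fourier phase retrieval, a basic instance of nonlinear compressive sensing, amounts to recovering a signal from its aperiodic autocorrelation. We consider real signals of length $n$ whose entries are independent with a fixed, known law on a finite alphabet. No sparsity is assumed. We give an algorithm that uses $O(n\log^2 n)$ arithmetic operations and, with probability tending to one, recovers the signal exactly up to sign, shift, and reversal. The coefficient made of $k+1$ products may carry noise of variance $\sigma^2(1+k/\log^B n)$, where $\sigma$ is any constant and $B$ is an absolute constant. The noise must be centered, have Bernstein-type tails, and satisfy a locality condition. Up to the value of $B$, this growth in $k$ is the most that any estimator can tolerate. In particular, a random set of integers of any fixed density can be reconstructed from its unlabeled distances when each distance is lost independently with a known probability of at most $\log^{-B}n$.

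## 1. Introduction

Nonlinear compressive sensing asks for a structured vector $x$ given $b=\Phi(x)+\eta$ [1]. Zhu [2] proposed a normalized hard thresholding method for this problem and showed that its accumulation points are stationary. The largest experiment in [2] is Fourier phase retrieval,

$$b_j=\Big|\sum_{l=0}^{n-1}x_le^{-2\pi ijl/N}\Big|^2+\eta_j,\qquad 0\le j<N=2n,\tag{1}$$

with Gaussian noise and a fixed proportion of nonzero entries. Stationarity does not say whether the signal is found. This raises the question whether signals of fixed density can be recovered from such noisy data provably and quickly.

Write $u_j=x_j$ and $w_j=x_{n-1-j}$ for the signal read from its two ends. An inverse Fourier transform turns (1) into the noisy autocorrelation

$$a_k=(u*w)_k+\nu_k=\sum_{j=0}^k u_jw_{k-j}+\nu_k,\qquad 0\le k\le n-2.\tag{2}$$

Here $a_k$ belongs to the lag $n-1-k$. For $x\in\{0,1\}^n$, solving (2) is the turnpike problem of locating points on a line from their unlabeled distances.

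Local search [3] works well in experiments on sparse signals. Jaganathan, Oymak, and Hassibi [4] proved efficient recovery for sparsity $O(n^{1/2-\epsilon})$ without noise and $O(n^{1/4-\epsilon})$ with noise. Novikov and White [5] obtained the same exponents in higher dimensions. Stability estimates for the periodic problem appear in [6].

For integer signals, exact data can be treated by polynomial factorization [7, 8]. Noise small enough to be rounded away can be removed first [9], but factorization needs every coefficient to be correct. Backtracking for the turnpike problem [10] takes exponential time in the worst case, and the version with missing distances is NP-hard [11]. We know of no earlier polynomial-time guarantee for general finite-alphabet signals once the noise is too large to be rounded away.

We prove such a guarantee for independent entries with any fixed law on a finite alphabet, and hence at every density (Theorem 11). Recovery is exact and takes nearly linear time. The noise may have any constant size at the outermost lags, and size $\sqrt n/\mathrm{polylog}\,n$ at most lags, where the coefficients themselves fluctuate by about $\sqrt n$. The latter level is optimal up to the logarithmic factor (Theorem 12).

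The algorithm works inward from the two ends, as in [10]. Its recursion is a decision feedback equalizer [12], and it recognizes a correct start by a cumulant criterion from blind deconvolution [13, 14]. The main difficulty is that each equation in (2) brings two new unknowns, so every linearized system is underdetermined by a factor of two. We show by complex analysis that the first two unknowns of this system are nevertheless almost determined (Lemma 6).

Section 2 states the algorithm and proves the two theorems. Section 3 applies them to localization and phase retrieval. Section 4 concludes.

## 2. Algorithm

The entries of $x$ are independent with a law $\mu$ whose support is a finite set $\mathcal A\subset\mathbb R$ with $|\mathcal A|\ge2$. We rescale so that $\mu$ has variance 1. Its mean is $m$ and its cumulants are $\kappa_s$. Fix an even $q\ge4$ with $\kappa_q\ne0$. Such a $q$ exists, since otherwise the bounded variable $x_0-x_1$ would have Gaussian moments.

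Constants $c,C>0$ depend only on $\mu$ and the noise constant $\sigma$ below. The absolute constant $B$ is fixed in Lemma 6. Sequences vanish at negative indices, and $\bar u_j=u_j-m$, $\bar w_j=w_j-m$ for $j\ge0$. We write $\|\hat f\|_\infty=\max_\theta|\sum_jf_je^{ij\theta}|$, so that $\|f*g\|\le\|\hat f\|_\infty\|g\|$. Integrals are averages over $\theta\in[0,2\pi]$, and $P_{\mathcal A}$ rounds to a nearest point of $\mathcal A$.

**Definition 1.** Two vectors in $\mathbb R^n$ are *equivalent* if, after extension by zero to $\mathbb Z$, they differ only by a sign, a shift, and possibly a reversal.

Equivalent vectors have the same autocorrelation. The algorithm has two ingredients.

*Extension rule.* Suppose that $u'_j,w'_j\in\mathcal A$ have been chosen for $j<k$. Let $L$ be the largest power of two with $L\le k/100$, and put $\lambda=L/\log^BL$. Let $T_v$ denote the lower triangular $L\times L$ Toeplitz matrix with first column $(v_0,\dots,v_{L-1})$. Temporarily set $u'_j=w'_j=m$ for $j\ge k$, and compute

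$$r=\big(a_{k+i}-(u'*w')_{k+i}\big)_{0\le i<L},\qquad K=T_{u'}T_{u'}^\top+T_{w'}T_{w'}^\top+\lambda I.$$

Then set

$$u'_k=P_{\mathcal A}\big(m+(T_{w'}^\top K^{-1}r)_0\big),\qquad w'_k=P_{\mathcal A}\big(m+(T_{u'}^\top K^{-1}r)_0\big).\tag{3}$$

*Test.* Let $t=\lfloor\log n\rfloor$ and $J=\mathbb Z\cap[3t,3t+t^{0.9})$. For a word $v\in\mathcal A^t$ put $f_i=(v_i-m)/\sqrt t$ for $0\le i<t$, and

$$Y_j=t^{-1/2}\sum_{i<t}f_i\big(a_{j+i}-m^2(j+i+1)\big),\qquad j\in J.$$

Let $\hat\kappa_q(v)$ be the $q$th cumulant of the empirical distribution of the $Y_j$. The word *passes* if

$$\|f\|^2\le1+t^{-0.4},\qquad\|\hat f\|_\infty\le\log t,\tag{4}$$

$$|\hat\kappa_q(v)-\kappa_q|\le t^{-0.03}.\tag{5}$$

The algorithm is as follows. Ties are broken by a fixed rule.

*Step 1.* Put $k_0=\lfloor\sqrt{\log t}\rfloor$. Extend every pair of words in $\mathcal A^{k_0}$ to length $t$ by (3).

*Step 2.* Keep the pairs in which both words pass. If none is left, report failure.

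*Step 3.* Select a remaining pair that minimizes $\sum_{k<t}(a_k-(u'*w')_k)^2$.

*Step 4.* Extend this pair by (3) to all $k<n/2$. Output the vector that reads $u'$ from the left end and $w'$ from the right end.

**Remark 2.** Rule (3) takes a Levenberg–Marquardt step for $L$ equations in $2L$ unknowns, keeps only the first entry of each block, and thresholds it. Steps 1–3 use $O(\log n)$ data values and serve only to find a correct start.

We make two assumptions on the noise.

**Assumption 3.** There is a constant $\sigma>0$ such that, whenever $\|\xi\|_\infty\le1/\sigma$,

$$\mathbb E\big[e^{\langle\xi,\nu\rangle}\mid x\big]\le\exp\Big(\frac12\sum_k\sigma_k^2\xi_k^2\Big),\qquad\sigma_k^2=\sigma^2\Big(1+\frac k{\log^Bn}\Big).$$

**Assumption 4.** For every $T<n/2$, the family $(u_k,w_k,\nu_k)_{k<T}$ is independent of $(x_T,\dots,x_{n-1-T})$.

Assumption 4 holds in particular when $\nu$ is independent of $x$.

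We use the inequalities of Hoeffding and McDiarmid [15], and the following standard form of the latter. If two sets $E,E'$ in a product probability space with $D$ factors have Hamming distance at least $s$, then

$$\mathbb P(E)\,\mathbb P(E')\le e^{-s^2/D}.\tag{6}$$

The first lemma is a two-circle variant of the Ahlfors–Shimizu form of Jensen's formula [16]. It says that an analytic vector function must grow if its direction turns. For nonzero $p,p'\in\mathbb C^2$ put $\sin(p,p')=|\det(p,p')|/(|p||p'|)$. This is the distance from $p/|p|$ to the line $\mathbb Cp'$.

**Lemma 5.** *Let $F:\mathbb C\to\mathbb C^2$ be a polynomial with $F(0)\ne0$, and let $I(r)=\int\log|F(re^{i\theta})|$. For $0<r<r'$,*

$$I(r')-I(r)\ge\frac12\int\sin^2\big(F(re^{i\theta}),F(r'e^{i\theta})\big).$$

*In particular, $I$ is nondecreasing and $I(r)\ge\log|F(0)|$.*

*Proof.* By the Fejér–Riesz theorem there is a polynomial $O$ without zeros in $|z|<1$ such that $|O(z)|=|F(r'z)|$ on $|z|=1$. The rational function $\Theta(z)=F(r'z)/O(z)=\sum_k\Theta_kz^k$ has norm 1 on the circle, so it is analytic on the closed disc.

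Put $s=r/r'$. The means of $\log|O|$ on the circles of radii $s$ and $1$ both equal $\log|O(0)|$. Therefore

$$\begin{aligned}I(r')-I(r)&=-\int\log|\Theta(se^{i\theta})|\ge\frac12\int\big(1-|\Theta(se^{i\theta})|^2\big)=\frac12\sum_k(1-s^{2k})|\Theta_k|^2\\&\ge\frac12\sum_k(1-s^k)^2|\Theta_k|^2=\frac12\int|\Theta(e^{i\theta})-\Theta(se^{i\theta})|^2.\end{aligned}$$

Since $|\Theta(e^{i\theta})|=1$, the last integrand is at least the squared sine. □

**Lemma 6.** *There is an absolute constant $B\ge 160$ with the following property. Let $L\le n/2$ be sufficiently large and $\lambda=L/\log^BL$. With probability at least $1-e^{-\sqrt L}$, all $h,g\in\mathbb R^L$ satisfy*

$$h_0^2+g_0^2\le\frac1{\log^2L}\Big(\|h\|^2+\|g\|^2+\frac1\lambda\|T_wh+T_ug\|^2\Big).\tag{7}$$

*Proof.* Put $\ell=\log L$, $U(z)=\sum_{j<L}u_jz^j$, $W(z)=\sum_{j<L}w_jz^j$, and $r_\tau=e^{-1/\tau}$. Let $\tau$ range over the powers of two in $[L\ell^{-B/2},L\ell^{-2}]$, and define

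$$M_\tau(\theta)=\frac1{\sqrt\tau}\begin{pmatrix}W(r_\tau e^{i\theta})&U(r_\tau e^{i\theta})\\W(r_{2\tau}e^{i\theta})&U(r_{2\tau}e^{i\theta})\end{pmatrix}.$$

We first show that this matrix is well conditioned for most $\theta$. For fixed $\theta\notin\pi\mathbb Z$, its mean tends to zero as $L\to\infty$. By the Lindeberg theorem it converges in law to a matrix with independent circular complex Gaussian columns, each with covariance

$$\begin{pmatrix}1/2&2/3\\2/3&1\end{pmatrix}.$$

The limit is almost surely invertible and does not depend on $\mu$. Choose an absolute $\beta\in(0,1/2)$ such that its singular values lie in $[2\beta,1/(2\beta)]$ with probability above $0.95$. Put $B=\lceil64\beta^{-4}\rceil$.

Take a Lipschitz function $\psi$ with values in $[0,1]$ that equals 1 on such matrices and vanishes unless both singular values lie in $[\beta,1/\beta]$. Let $\Psi=\int\psi(M_\tau(\theta))$. Dominated convergence gives $\mathbb E\Psi\ge0.9$ for large $L$, so $\mathbb P(\Psi\ge0.8)\ge1/2$. By Parseval's identity, changing $s$ of the $2L$ coefficients changes $\Psi$ by at most $C\sqrt{s/\tau}$. Hence (6) gives $\mathbb P(\Psi<3/4)\le2e^{-c\tau^2/L}$.

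Thus, with probability at least $1-e^{-\sqrt L}$, every $M_\tau$ has its singular values in $[\beta,1/\beta]$ on a set of measure at least $3/4$. We show that this implies (7).

Suppose that the bracket in (7) equals 1 but $|F(0)|>1/\ell$, where $F(z)=(h(z),g(z))$ has coefficient vectors $h,g$. On each circle of radius at most 1 we have $\int\log^+|F|\le\frac12\int|F|^2\le\frac12$. Lemma 5 then gives $\int\log^-|F|\le\log\ell+\frac12$. Consequently

$$|F|\ge\ell^{-B/8}\tag{8}$$

outside a set of measure $16/B\le0.1$ on that circle.

The first $L$ coefficients of $hW+gU$ have norm at most $\sqrt\lambda$. On the circles of radii $r_\tau$ and $r_{2\tau}$, the other coefficients contribute at most $CLe^{-\ell^2/2}\le\sqrt\lambda$ to the $L^2$ norm. So $\tau^{-1}\int|hW+gU|^2\le4\ell^{-B/2}$ on these circles, and

$$\tau^{-1/2}|hW+gU|\le\ell^{-B/6}\tag{9}$$

outside a set of measure $o(1)$.

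On a set of angles of measure at least $1/2$, therefore, $M_\tau$ is well conditioned and (8), (9) hold on both circles. Fix such an angle. Let $p,p'$ be the values of $F/|F|$ on the two circles, and let $R,R'$ be the rows of $M_\tau$. Then $|Rp|$ and $|R'p'|$ are at most $\ell^{-B/24}$. Decomposing $p$ along $p'$ and its orthogonal complement gives

$$\beta\le|M_\tau p|\le|Rp|+|R'p|\le2\ell^{-B/24}+\beta^{-1}\sin(p,p').$$

Hence $\sin(p,p')\ge\beta^2/2$, and Lemma 5 yields $I(r_{2\tau})-I(r_\tau)\ge\beta^4/16$.

There are at least $(B/4)\log\ell$ values of $\tau$, and $I(1)\le0$. Summing, we obtain

$$\log\ell>I(1)-\log|F(0)|\ge\frac{B\beta^4}{64}\log\ell\ge\log\ell,$$

a contradiction. □

**Lemma 7.** *Let Assumption 3 hold, and let $k_1$ exceed a constant depending on $\mu$ and $\sigma$. Started from the true values $(u_k,w_k)_{k<k_1}$, rule (3) returns the true values for all $k<n/2$ with probability at least $1-k_1^{-2}$.*

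*Proof.* By considering the first error, it suffices to sum over $k$ the probability that (3) errs when it is given the true earlier values. In that case, since $L\le k$,

$$r=T_wh+T_ug+(\nu_{k+i})_{i<L},\qquad h_i=\bar u_{k+i},\quad g_i=\bar w_{k+i}.$$

Let $e_0$ be the first unit vector and $\phi=K^{-1}T_we_0$. The number that is rounded to give $u'_k$ differs from $u_k$ by

$$\langle T_w^\top\phi-e_0,h\rangle+\langle T_u^\top\phi,g\rangle+\sum_{i<L}\phi_i\nu_{k+i}.\tag{10}$$

Put $G=[T_w,\ T_u,\ \sqrt\lambda I]$, so that $K=GG^\top$. The vector $(e_0,0,0)-G^\top\phi$ is the projection of $(e_0,0,0)$ onto $\ker G$. Its norm is the largest first coordinate of a unit vector in $\ker G$. Thus (7) implies

$$\|T_w^\top\phi-e_0\|^2+\|T_u^\top\phi\|^2+\lambda\|\phi\|^2\le\log^{-2}L.\tag{11}$$

Condition on the first and last $L$ entries of $x$, and suppose that (7) holds. Let $\delta$ be the smallest gap in $\mathcal A$.

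The first two terms of (10) are a linear form in the other, centered entries of $x$. Each entry occurs at most twice, so the coefficient vector has norm at most $\sqrt2/\log L$. By Hoeffding's inequality, the form has modulus at least $\delta/4$ with probability at most $2e^{-c\log^2L}$.

For the last term, $k+i<201L$ gives $\sigma_{k+i}^2\le C\lambda$. Apply Assumption 3 with $\xi=\pm c'(\log^2L)\phi$, placed on the indices $k,\dots,k+L-1$, where $c'$ is a small constant. This is allowed by (11), and it gives the same tail bound.

The argument for $w_k$ is symmetric. Since $L>k/200$, the sum over $k\ge k_1$ of $8e^{-c\log^2L}+e^{-\sqrt L}$ is at most $k_1^{-2}$. □

It remains to show that Steps 2 and 3 reject wrong starts. Call an event *negligible* if its probability is $O(t^{-A})$ for every fixed $A$. Write $X\preceq Y$ for $|X|\le Y\log^Ct$. For $k<5t$ we have $\sigma_k^2\le2\sigma^2$, so outside a negligible event

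$$\max_{k<5t}|\nu_k|\le\log^2t.\tag{12}$$

Put $t_1=\lceil1.01t\rceil$, and let $\mathcal F$ be generated by $(u_k,w_k,\nu_k)_{k<t_1}$. Every word produced in Step 1 is $\mathcal F$-measurable. For $-t<d<t_1$ define the *windows*

$$\omega_d=t^{-1/2}\big(\bar w_{i+d}1_{i+d<t_1}\big)_{0\le i<t},\qquad\omega'_d=t^{-1/2}\big(\bar u_{i+d}1_{i+d<t_1}\big)_{0\le i<t}.$$

**Lemma 8.** *Let Assumptions 3 and 4 hold, and let $v$ be an $\mathcal F$-measurable word. Put $\gamma_d=\langle f,\omega_d\rangle$ and $\gamma'_d=\langle f,\omega'_d\rangle$. Outside an event that is negligible uniformly in $v$, condition (4) implies*

$$\hat\kappa_q(v)=\kappa_q\sum_d\big(\gamma_d^q+\gamma_d'^{\,q}\big)+O(t^{-0.04}).\tag{13}$$

*Proof.* Call the entries $u_j,w_j$ *old* if $j<t_1$ and *new* if $t_1\le j<5t$. Hoeffding's inequality on a grid of $t^2$ angles shows that, outside a negligible event, the old and new parts of $\bar u$ and $\bar w$ have Fourier transforms bounded by $\sqrt t\log t$.

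Condition on $\mathcal F$, assuming this bound for the old parts and assuming (4). By Assumption 4, the new entries remain independent with law $\mu$. All probabilistic estimates below hold outside negligible events.

We have

$$a_k-m^2(k+1)=(\bar u*\bar w)_k+m\sum_{l\le k}(\bar u_l+\bar w_l)+\nu_k.$$

Let $Y_j=Z_j+D_j+N_j$ be the corresponding decomposition.

*(i) Expected moments of $Z_j$.* Put $g_d=t^{-1/2}\sum_if_i\bar w_{i+d}$ for $-t<d<3t$. Separating new and old entries of $u$ gives

$$Z_j=\sum_{d\le j-t_1}g_d\bar u_{j-d}+\sum_d\gamma'_d\bar w_{j-d}.\tag{14}$$

All entries $\bar u_{j-d}$ and $\bar w_{j-d}$ displayed here are new, because $j\ge3t$. By (4), the vectors $g,\gamma,\gamma'$ have norm at most $C\log t$. Hoeffding's inequality, applied to the first sum given $w$ and then to the second, gives $\max_j|Z_j|\le\log^3t$.

Set $\gamma_d=0$ for $d\ge t_1$. The difference $g_d-\gamma_d$ is a linear form in new entries with coefficient norm at most $2t^{-1/2}$. Hence $\max_d|g_d-\gamma_d|\preceq t^{-1/2}$. Together with the norm bounds, this gives

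$$\sum_{d\le j-t_1}g_d^s-\sum_d\gamma_d^s\preceq t^{-1/2}\qquad(3\le s\le q).$$

For $V_j=\sum_{d\le j-t_1}g_d^2$ it gives $V_j-V_{3t}\preceq|J|/t\preceq t^{-0.1}$. Changing $t^{0.6}$ new entries changes $V_{3t}$ by $\preceq t^{-0.2}$. By (6), $V_{3t}$ is that close to its median $V$.

Given $w$, the first sum in (14) therefore has its first $q$ cumulants within $\preceq t^{-0.1}$ of

$$0,\quad V,\quad\kappa_3\sum_d\gamma_d^3,\quad\dots,\quad\kappa_q\sum_d\gamma_d^q.$$

These numbers depend neither on $j$ nor on the new entries. The second sum in (14) is a centered function of $w$ with cumulants $\kappa_s\sum_d\gamma_d'^{\,s}$ for $s\ge2$.

Moments and cumulants up to order $q$ are fixed polynomials in each other, and all those considered here are $\preceq1$. Expand $Z_j^s$ binomially and average first over $u$. Binomial convolution of moment sequences adds their cumulants, so

$$\mathbb E[Z_j^s\mid\mathcal F]-M_s\preceq t^{-0.1}\qquad(s\le q),$$

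where $M_1,\dots,M_q\preceq 1$ do not depend on $j$ and have $q$th cumulant $\kappa_q\sum_d(\gamma_d^q+\gamma_d'^{\,q})$. Negligible events do not affect this estimate, since both sums in (14) are always $O(t)$.

*(ii) Empirical moments of $Z_j$.* Consider two configurations of new entries that satisfy the Fourier bounds and $\max_j|Z_j|\le\log^3t$, and that differ in at most $t^{0.6}$ places. Their sequences $((\bar u*\bar w)_k)_{k<5t}$ differ in norm by $\preceq t^{0.8}$. By (4), their vectors $(Z_j)$ differ in norm by $\preceq t^{0.3}$. Their averages $|J|^{-1}\sum_jZ_j^s$ thus differ by $\preceq t^{-0.15}$. By (6), each such average is within $\preceq t^{-0.15}$ of its median, and hence of its mean.

*(iii) The other terms.* The difference $D_j-D_{3t}$ is a linear form in new entries, with coefficient norm at most

$$Ct^{-1/2}\|f*1_{(3t,j]}\|\preceq t^{-0.05}.$$

So $\max_j|D_j-D_{3t}|\preceq t^{-0.05}$. Also $\sum_jN_j^2\preceq1$ by (4) and (12).

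The first $q$ empirical moments of $Y_j-D_{3t}$ are therefore within $\preceq t^{-0.05}$ of $M_1,\dots,M_q$. Translation does not change the $q$th cumulant, and (13) follows. □

Say that a word $v$ is a *near copy* if

$$v_i=\alpha p_{i+d}+(1-\alpha)m+e_i\qquad(0\le i<t),\tag{15}$$

where $p$ is $u$ or $w$, $\alpha=\pm1$, $|d|\le t/50$, and $e$ has at most $t^{0.975}$ nonzero entries. For $v\in\mathcal A^t$, the entries of $e$ lie in a finite set determined by $\mu$. There are thus at most $\exp(t^{0.98})$ possible *descriptions* $(p,\alpha,d,e)$, where $p$ records only which end is used.

**Lemma 9.** *Let Assumptions 3 and 4 hold. Outside a negligible event, the words $(u_i)_{i<t}$ and $(w_i)_{i<t}$ pass, and every word of Step 1 that passes is a near copy.*

*Proof.* There are at most $t$ words to consider, so we may use (13) for all of them. By McDiarmid's inequality we may also assume two facts about the windows. Any two of them have inner product at most $t^{-0.4}$ in modulus. A window with shift $d$ has squared norm within $t^{-0.4}$ of $|[d,d+t)\cap[0,t_1)|/t$.

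For a true word, $f$ is $\omega_0$ or $\omega_0'$. It satisfies (4) outside a negligible event, and the sum in (13) is $1+O(t^{-0.4})$. So it passes.

Now let $v$ pass, and let $\Gamma$ be the largest of the numbers $|\gamma_d|,|\gamma'_d|$. The Gram matrix of any $\lfloor t^{0.2}\rfloor$ windows has norm at most $1+O(t^{-0.2})$. Hence the squares of the $\lfloor t^{0.2}\rfloor$ largest numbers sum to at most $1+O(t^{-0.2})$, and every other square is at most $2t^{-0.2}$. The sum of all the squares is $\preceq1$. Since $q\ge4$,

$$\sum_d\big(\gamma_d^q+\gamma_d'^{\,q}\big)\le\Gamma^{q-2}+O(t^{-0.19}).$$

By (5) and (13), $\Gamma\ge1-Ct^{-0.03}$. Some window $\omega$ and sign $\alpha$ thus satisfy

$$\|f-\alpha\omega\|^2\le Ct^{-0.03},\qquad\|\omega\|^2\ge1-Ct^{-0.03}.$$

By the second bound, all but $Ct^{0.97}$ of its indices $i+d$ lie in $[0,t_1)$, so $|d|\le t/50$. By the first, the vector $e$ defined by (15) has $\|e\|^2\le Ct^{0.97}$. Its entries lie in a fixed finite set, so at most $Ct^{0.97}$ of them are nonzero. □

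**Lemma 10.** *Let Assumption 3 hold. Outside a negligible event, the following is true for all near copies $u',w'\in\mathcal A^t$ with*

$$\sum_{k<t}\big(a_k-(u'*w')_k\big)^2\le\sum_{k<t}\nu_k^2.\tag{16}$$

*There is an $x'$ equivalent to $x$ such that $u'_i=x'_i$ and $w'_i=x'_{n-1-i}$ for $0\le i\le t/6$. It is obtained from $x$ or its reversal by a cyclic shift of at most $t/50$ places and a sign $\alpha$. The sign is $-1$ only if $m=0$ and $\mathcal A=-\mathcal A$.*

*Proof.* Fix two descriptions $(p,\alpha,d,e)$ and $(p',\alpha',d',e')$. Define $u',w'$ from them by (15), as functions of $x$, and put $\Delta=u*w-u'*w'$.

Let $t/2\le k<t$. In each quadratic term of $\Delta_k$, the two indices sum to at most $k+0.04t$. If one is at least $k-t/5\ge0.3t$, the other is at most $0.24t$. So $\Delta_k$ is affine in the pairs $(u_{k-l},w_{k-l})$ with $l\le t/5$. With $\mathbf e_u=(1,0)$ and $\mathbf e_w=(0,1)$, the coefficient vector of such a pair is

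$$Q_l=w_l\mathbf e_u+u_l\mathbf e_w-\alpha w'_{l+d}\mathbf e_p-\alpha'u'_{l+d'}\mathbf e_{p'}.$$

It does not depend on $k$, vanishes for $l<-t/50$, and takes values in a fixed finite set. It is determined by the pairs with index at most $0.24t$. Condition on these pairs.

*Case 1: some $Q_l$ with $l\le t/5$ is nonzero.* Take the least such $l$. Then $\Delta_k$ is $\langle Q_l,(u_{k-l},w_{k-l})\rangle$ plus a function of earlier pairs. Given the earlier pairs, $|\Delta_k|\ge c$ has probability at least $c$. Except with probability $e^{-ct}$, this happens for at least $ct$ values of $k$.

Let $\tilde\Delta$ be $(\Delta_k)_{k<t}$ clipped to $[-R,R]$, where $R=\log^2t$. Then $\|\tilde\Delta\|^2\ge ct$. Under (12), clipping does not increase $|\nu_k+\Delta_k|$. So (12) and (16) imply $-\langle\tilde\Delta,\nu\rangle\ge\|\tilde\Delta\|^2/2$. By Assumption 3 with $\xi=-\tilde\Delta/R^2$, this inequality has probability at most $e^{-ct/R^2}$ given $x$.

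There are at most $\exp(2t^{0.98})$ pairs of descriptions. A union bound shows that, outside a negligible event, no pair in Case 1 satisfies (16).

*Case 2: $Q_l=0$ for all $l\le t/5$.* We may assume that every symbol occurs in both $u$ and $w$ at an index in $[t/50,t/7]$. Then $p\ne p'$, since otherwise one coordinate of $Q_l$ would equal $u_l$ or $w_l$ throughout. Reversing $x$ if necessary, let $p=u$ and $p'=w$. Then

$$w_l=\alpha w'_{l+d},\qquad u_l=\alpha'u'_{l+d'}\qquad\text{for all integers }l\le t/5.\tag{17}$$

By (15), the equation

$$\alpha'u_l=\alpha u_{l+d+d'}+(1-\alpha)m$$

holds for all but $t^{0.975}$ of the indices $l\in[0.04t,0.2t]$. If $d+d'\ne0$ or $\alpha\ne\alpha'$, each of these equations determines its latest variable. Each then holds with conditional probability at most $\max_{y}\mu(\{y\})<1$. Over all choices of $d+d',\alpha,\alpha'$, this event is negligible.

Hence $d'=-d$, $\alpha'=\alpha$, and $(1-\alpha)m=0$. Now (17) gives $u'_i=\alpha u_{i+d}$ and $w'_i=\alpha w_{i-d}$ for all integers $i\le t/6$. The equations with $i<0$ show that the cyclic shift of $x$ by $d$ carries only zeros around the end. So $x'_i=\alpha x_{(i+d)\bmod n}$ defines a vector equivalent to $x$. Finally, $\alpha\mathcal A\subset\mathcal A$, because every symbol occurs and $u'\in\mathcal A^t$. □

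### 2.1. Exact Recovery

**Theorem 11.** *Fix $\mu$ and $\sigma$, and let Assumptions 3 and 4 hold. With probability tending to one as $n\to\infty$, the algorithm outputs a vector equivalent to $x$. It uses $O(n\log^2n)$ arithmetic operations and comparisons.*

*Proof.* By Lemma 7, the true pair of words is produced in Step 1 with probability at least $1-k_0^{-2}$. By Lemma 9, it survives Step 2, and all surviving words are near copies. The pair selected in Step 3 therefore satisfies (16). By Lemma 10, its first $\lfloor t/6\rfloor$ entries are those of a vector $x'$ equivalent to $x$. Since (3) is deterministic, Step 4 returns the extension of these entries.

The vector $x'$ is the image of $x$ under one of at most $t$ fixed signed permutations. Each such image has independent entries in $\mathcal A$ with mean $m$, and their law is $\mu$ or its mirror image. Assumption 3 also holds conditionally on each image.

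Apply Lemma 7 to each image, with its own autocorrelation plus $\nu$ as data and with $k_1=\lfloor t/6\rfloor$. All these extensions succeed with probability $1-O(1/t)$. For the image $x'$ the data coincide with $a$, so the output is $x'$.

We now count operations. Steps 1–3 cost $t^{O(1)}$. In Step 4, the vectors $K^{-1}T_{w'}e_0$ and $K^{-1}T_{u'}e_0$ are needed once for each $L$. If $S$ is the lower shift matrix, then $K-SKS^\top$ is an explicit sum of three matrices of rank one. Positive definite systems with bounded displacement rank can be solved in $O(L\log^2L)$ operations [17].

The indices $k$ belonging to one $L$ form at most 100 blocks of length $L$. Within a block, the residual is affine in the new decisions. So each number rounded in (3) is a term precomputed by FFT, minus convolutions of known kernels with the earlier decisions of the block. Process the first half of the block recursively, pass its contribution to the second half by FFT, and recurse there. This costs $O(L\log^2L)$. Summing over the powers of two gives $O(n\log^2n)$. □

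The next theorem shows that the factor $\log^{-B}n$ in Assumption 3 cannot be replaced by one of larger order than $1/\log n$.

**Theorem 12.** *Let the $\nu_k$ be independent $N(0,1+\varepsilon_nk)$ variables, independent of $x$, with $\varepsilon_n\log n\to\infty$. Then every estimator returns a vector equivalent to $x$ with probability $o(1)$.*

*Proof.* Choose an index $j^*$ uniformly in $[n/4,3n/4)$. Obtain $\tilde x$ from $x$ by replacing $x_{j^*}$ with the next symbol in a cyclic order of $\mathcal A$. Given $\tilde x$, each value of $j^*$ has probability at most $C/n$.

Let $\mathbb P$ be the law of $(\tilde x,j^*,a)$. Let $\mathbb Q$ be its law when $a$ is generated from $\tilde x$ instead of $x$. The replacement changes each coefficient by at most $C$, and changes none with $k<n/4-1$. Thus the relative entropy satisfies $D(\mathbb P\|\mathbb Q)\le C/\varepsilon_n=o(\log n)$.

Let $E$ be the event that the estimate is equivalent to $x$ and has at most $\sqrt n$ leading and trailing zeros in total. Such an estimate is equivalent to at most $4(\sqrt n+1)$ vectors. Under $\mathbb Q$, the data are independent of $j^*$ given $\tilde x$, so $\mathbb Q(E)\le C/\sqrt n$. The data processing inequality gives

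$$\mathbb P(E)\le\frac{D(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}=o(1).$$

The probability that $x$ has more than $\sqrt n$ leading and trailing zeros is also $o(1)$. □

## 3. Applications

We first consider localization from unlabeled distances. Let $V$ contain each of $0,\dots,n-1$ independently with a fixed, known probability $\rho\in(0,1)$.

**Corollary 13.** *(i) Suppose that the distance of each pair in $V$ is lost independently with a known probability $\varepsilon\le\log^{-B}n$. With probability tending to one, $V$ is recovered up to translation and reflection from the histogram of the remaining distances, in $O(n\log^2n)$ operations.*

*(ii) With probability tending to one, every set of integers with the same multiset of distances as $V$ is a translate or a reflection of $V$.*

*Proof.* (i) Divide the counts by $1-\varepsilon$. Given $V$, the $\nu_k$ are independent. Each is a sum of at most $k+1$ independent centered terms of modulus at most 1 and variance at most $2\varepsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$, Assumption 3 holds with $\sigma=3$. Rescaling $\mu$ only changes $\sigma$. Assumption 4 holds because $\nu_k$ involves only the outer $k+1$ positions at each end and independent losses. Theorem 11 applies.

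(ii) Take $\varepsilon=0$, and ignore the event $|V|\le1$. Sets with the same distances have the same size and diameter. Their translates inside $\{0,\dots,n-1\}$ are therefore equally likely, and the sizes of their equivalence classes differ by a factor of at most two. If a histogram arises from two or more classes, the algorithm fails on it with conditional probability at least $1/3$. So the probability of such a histogram is $o(1)$. □

For $\rho=1/2$, part (ii) also follows from [7] and the irreducibility theorem of Breuillard and Varjú [18], which assumes the Riemann hypothesis for Dedekind zeta functions. The proof above uses no irreducibility statement.

We next return to phase retrieval.

**Corollary 14.** *Fix $\mu$. The conclusion of Theorem 11 holds for each of the following kinds of data.*

*(i) The intensities (1), with independent $N(0,\sigma_0^2)$ noise that is independent of $x$, where $\sigma_0\le\sigma\sqrt N$ for any fixed $\sigma$.*

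*(ii) If $m=0$, the coefficients $a_k=(1+\varepsilon\zeta_k)(u*w)_k$, where the $\zeta_k$ are independent standard normal variables, independent of $x$, and $0\le\varepsilon\le(\log n)^{-B/2-1}$.*

*Proof.* (i) Compute $a_k=N^{-1}\sum_jb_j\cos(2\pi j(n-1-k)/N)$ by FFT. The cosines are orthogonal, so $\nu$ is Gaussian with covariance at most $\sigma^2I$. It is independent of $x$.

(ii) By McDiarmid's inequality, with probability $1-o(1)$ every $k$ satisfies $|(u*w)_k|\le\sqrt{k+1}\log n$. Set $\nu_k$ to zero whenever its bound fails. The modified noise satisfies both assumptions with $\sigma=1$, and it equals the actual noise with probability $1-o(1)$. □

For comparison, consider uniform $\pm1$ signals. Rounding restores all the coefficients only if $\sigma_0=O(\sqrt{N/\log N})$ in (i), and only if $\varepsilon=O(n^{-1/2})$ in (ii).

## 4. Conclusion

A random signal over a fixed finite alphabet can be recovered exactly from its noisy aperiodic autocorrelation in nearly linear time, at every density, under Assumptions 3 and 4. The admissible growth of the noise away from the outermost lags is optimal up to a power of the logarithm.

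The result is asymptotic. The constants are far from practical, the failure probability decreases slowly, and we report no numerical experiments. Continuous amplitudes, as in the experiments of [2], are not covered, nor is the periodic problem. The search for a start also needs bounded noise at the outermost lags. We do not know whether polynomial time is possible when the noise there is a power of $n$.
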